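\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Dre}{D^{\mathrm{re}}}

\begin{document}

\title{No Code Beats Retransmissions Below Energy $e$: Many-Device Limits of Over-the-Air Gaussian Sums at Fixed Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-Air Computation (AirComp) aggregates the model updates of Federated Learning in the wireless channel, at the price of an estimation error. Retransmissions reduce this error slowly, and it is natural to ask how much a distributed channel code would gain. We answer this question for independent standard Gaussian updates sent without feedback over a real Gaussian multiple-access channel, with a fixed number $M$ of channel uses per coordinate and a growing number of devices. If every device has signal-to-noise ratio $P$, the least mean squared error of the sum, over all codes and block lengths, converges to $1/(MP)$ for $MP\le e$, to $e^{-MP/e}$ for $2e/M\le P\le e$, and to $P^{-M}$ for $P\ge e$. In the remaining window, $M\ge2$ and $e<MP<2e$, we determine the limit within $5.2\%$. Thus plain retransmissions are asymptotically optimal up to the energy $MP=e$, and lattice codes are asymptotically optimal from $MP=2e$ on. For static Rayleigh fading with known gains, retransmissions with threshold power control are asymptotically optimal at every fixed average signal-to-noise ratio, and the optimal error scales as $M^{-1/2}$. The main tool is a sharp, dimension-free comparison of arbitrary additive noise with Gaussian noise.
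\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} each round of Federated Learning (FL), a server needs the average of the model updates held by many devices \cite{mcmahan}. Over-the-Air Computation (AirComp) obtains this average from the superposition of simultaneous transmissions \cite{ng07}. Its bandwidth does not grow with the number of devices, but channel noise enters the result directly.

Power control reduces the error of a single transmission \cite{cao,liu}. To trade further resources for accuracy, Hellstr\"om, Fodor and Fischione \cite{hff} proposed AirReComp, which sends every update $M$ times with powers optimized for that $M$. In their Rayleigh fading experiment, eight transmissions lowered the error only about threefold. They noted that this is far from what error correction achieves on a digital link. They listed distributed channel codes, and the tradeoff between power and retransmissions, as open problems.

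Codes for this task exist. Consider $K$ devices with independent unit-variance Gaussian data, signal-to-noise ratio (SNR) $P>1$ per device, and $M$ channel uses per coordinate. Building on \cite{kz}, Nazer and Gastpar \cite{ng07}, \cite[Thm.~3]{ng08} gave a lattice code that recovers the sum with mean squared error (MSE) $(P+1/K)^{-M}$. Their lower bound is $K(1+KP)^{-M}$, and they remarked on the large gap between the two. More recent constructions use bit-slicing \cite{bitslice}, layered lattices \cite{aircpu} and type-based access \cite{tbma}.

Less is known about what codes cannot do. Uncoded transmission is optimal in a Gaussian sensor network with one channel use per sample \cite{gastpar}. Lower bounds have been studied for two transmitters \cite{sv}, and analog schemes have been compared with general ones for over-the-air optimization \cite{jha}. For the present problem, revealing all but $j$ of the updates to the server gives the cut-set bound
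\begin{equation}\label{eq:cutset}
\max_{1\le j\le K} j(1+jP)^{-M}.
\end{equation}
For large $K$, this is below the lattice error by a factor exponential in $M$. It also leaves room for a coding gain over retransmissions at every SNR. To our knowledge, no matching lower bound has been published for $M\ge2$ at a fixed SNR.

We show that the many-device error is governed by
\begin{equation}\label{eq:Delta}
\Delta(M,P)=\begin{cases}
1/(MP), & P\le e/M,\\
e^{-MP/e}, & e/M\le P\le e,\\
P^{-M}, & P\ge e.
\end{cases}
\end{equation}
Our results on aggregation concern independent Gaussian updates, known static gains and no feedback. The contributions are as follows.
\begin{itemize}
\item For equal gains and fixed $M$ and $P$, every code has MSE at least $(1-O(\log K/K))\Delta(M,P)$. The bound is explicit and holds at every block length.
\item This bound is asymptotically attained, except possibly when $M\ge2$ and $e<MP<2e$. There it is attained within a factor $1.052$. In particular, retransmissions are asymptotically optimal among all codes when $MP\le e$. For $M\ge2$ they are suboptimal when $MP>27/8$.
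\item For independent and identically distributed (IID) positive gains, the answer is set by the lower end of the gain distribution. Under Rayleigh fading, AirReComp is asymptotically optimal for every fixed $M$ and average SNR.
\item We prove that replacing any independent additive noise $\bx$ by standard Gaussian noise raises mutual information by at most $\EE\|\bx\|^2/(2e)$. The constant is sharp.
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:noise} the noise comparison. Section~\ref{sec:error} bounds the error for equal gains, and Section~\ref{sec:fading} treats unequal gains. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

Notation: Vectors are bold, logarithms are natural, and $x_+=\max(x,0)$. Differential entropy is $h$ and mutual information is $I$. The vectors $\bz,\bz',\bz''$ are standard Gaussian, and are independent of all other variables unless stated otherwise.

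\section{System Model}\label{sec:model}
We consider the uplink of one FL round. Device $k\in\{1,\dots,K\}$ holds a normalized update $\bs_k\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and the updates are independent. The server wants $\bs=\sum_k\bs_k$. It has $n=Md$ real channel uses, where $M$ is a positive integer, and receives
\begin{equation}
\by=\sum_{k=1}^K\bx_k+\bz\in\RR^n .
\end{equation}
Here $\bx_k$ is the contribution of device $k$ after phase compensation, in units of the noise amplitude. It must satisfy
\begin{equation}\label{eq:power}
\EE\|\bx_k\|^2\le ng_k,\qquad g_k=|h_k|^2P_{\max}/\sigma_z^2,
\end{equation}
where $h_k$ is the static channel coefficient, $P_{\max}$ the power limit, and $\sigma_z^2$ the noise variance per real channel use. The gains $g_k>0$ are known to all parties. A complex channel use counts as two real ones.

\subsection{Aggregation Codes}
A code consists of a dimension $d$, measurable encoders $\bx_k=f_k(\bs_k,\omega)$ satisfying \eqref{eq:power}, and a decoder $\hat\bs=\psi(\by,\omega)$. The common randomness $\omega$ is independent of the updates and the noise. The encoders may be nonlinear and may differ between devices. The error of the code is
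\begin{equation}
D=\tfrac1d\,\EE\|\bs-\hat\bs\|^2,
\end{equation}
so the MSE of the average update is $D/K^2$.

Let $D^*(g_1,\dots,g_K)$ be the infimum of $D$ over all codes and all $d$. When every $g_k$ equals $P$, we write $D_K^*(M,P)$, and we call $E=MP$ the \emph{energy} per device and coordinate.

\begin{remark}\label{rem:subset}
Removing devices cannot increase $D^*$, because the server can simulate their updates and signals using $\omega$. Also, a common random permutation of the channel uses turns \eqref{eq:power} into a bound on the expected power of each symbol, as in \cite{hff}.
\end{remark}

\subsection{Retransmission Protocol}
In AirReComp, device $k$ contributes $\min(\sqrt{g_k},\sqrt\eta)\,\bs_k$ in each of $M$ slots. The server averages the slots and divides by $\sqrt\eta$. Put $w=(M\eta)^{-1/2}$. The error with the best threshold $\eta$ is then $\Dre=R(Mg_1,\dots,Mg_K)$, where
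\begin{equation}\label{eq:R}
R(E_1,\dots,E_K)=\min_{w\ge0}\Big[w^2+\sum_{k=1}^K\big(1-w\sqrt{E_k}\big)_+^2\Big].
\end{equation}
For equal gains, $\Dre=K/(1+KE)$, which increases to $1/E$ as $K\to\infty$.

\section{Noise Comparison}\label{sec:noise}
Our lower bound treats the signal of one device as noise acting on the other devices. This signal has an arbitrary distribution, whereas the code is only known to withstand Gaussian noise. We therefore need to compare the two. Define the increasing concave function
\begin{equation}
\Gamma(P)=\begin{cases}P/e,&0\le P\le e,\\ \log P,&P\ge e.\end{cases}
\end{equation}

\begin{proposition}\label{prop:noise}
Let $(\ba,\bw)$ be any pair of random vectors with $\bw\in\RR^n$. Let $\bx\in\RR^n$ be independent of this pair, with $\EE\|\bx\|^2\le nP$. Then
\begin{equation}\label{eq:noise}
I(\ba;\bw+\bz)\le I(\ba;\bw+\bx)+\frac n2\,\Gamma(P).
\end{equation}
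\end{proposition}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{remark}
No smaller function works in all dimensions. For $P\ge e$, take $\ba=\bw$ Gaussian with variance tending to infinity, and $\bx$ Gaussian with variance $P$. For $P<e$, use the same example with noise variance $e$ on $\lfloor nP/e\rfloor$ coordinates, and set the other coordinates of $\bw$ and $\bx$ to zero.
\end{remark}

The proof uses one elementary step repeatedly. For $\bv$ independent of $(\ba,\bw)$, write $J(\bv)=I(\ba;\bw+\bv)$. This depends on $\bv$ only through its distribution.

\begin{lemma}\label{lem:side}
If $(\bv,\bu)$ is independent of $(\ba,\bw)$, then
\begin{equation}
J(\bv-\bu)\le J(\bv)+I(\bv;\bu).
\end{equation}
\end{lemma}
\begin{proof}
By data processing and the chain rule,
\begin{align*}
J(\bv-\bu)&\le I(\ba;\bw+\bv,\bu)=J(\bv)+I(\ba;\bu\mid\bw+\bv)\\
&\le J(\bv)+I(\ba,\bw,\bv;\bu)=J(\bv)+I(\bv;\bu).\qedhere
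\end{align*}
\end{proof}

A single application, with $\bv=\bx$ and $\bu=\bx-\bz$, gives \eqref{eq:noise} with $\log(1+P)$ in place of $\Gamma(P)$. That is essentially the submodularity of the entropy of sums \cite{kv,madiman}. To reach $\Gamma$, we remove $\bx$ through a sequence of Gaussian observations. Each is chosen so that its cost cancels a term paid earlier and replaces it by two terms with the same total SNR.

\section{Estimation Error Analysis}\label{sec:error}
In this section all gains equal $P$.

\subsection{Lower Bound}
For an integer $L\ge2$, let
\begin{equation}
\varepsilon_L=\frac{4M\log(L+1)}{L-1}.
\end{equation}
The first lemma combines Proposition~\ref{prop:noise} with the fact that the entropy increments of a long sum are small on average, an idea familiar from random walks \cite{kv}.

\begin{lemma}\label{lem:exp}
For $L\ge2$ and $P>0$,
\begin{equation}
D_L^*(M,P)\ge\exp\big(-M\Gamma(P)-\varepsilon_L\big).
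\end{equation}
\end{lemma}

The second lemma turns a code for many weak devices into a code for fewer, stronger devices. It is a variance-drop argument of the kind used in \cite{abbn,mb}, applied to the updates and the channel noise together.

\begin{lemma}\label{lem:thin}
For $0<\tau\le1$ and an integer $1\le L\le\tau K$,
\begin{equation}
D_L^*(M,P/\tau)\le\tau D_K^*(M,P).
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $L=\lfloor K\min(1,MP/e)\rfloor$. If $L\ge2$, then
\begin{equation}
D_K^*(M,P)\ge e^{-\varepsilon_L}\Delta(M,P).
\end{equation}
\end{proposition}
\begin{proof}
If $MP\ge e$, then $L=K$ and $\Delta=e^{-M\Gamma(P)}$, so this is Lemma~\ref{lem:exp}. Otherwise take $\tau=MP/e$. Then $P/\tau=e/M$ and $M\Gamma(e/M)=1$. The two lemmas give
\[
D_K^*(M,P)\ge\frac{D_L^*(M,e/M)}{\tau}\ge\frac{e^{-1-\varepsilon_L}}{\tau}=\frac{e^{-\varepsilon_L}}{MP}.\qedhere
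\]
\end{proof}

\subsection{Upper Bound}
The next lemma is implied by \cite[Thm.~3]{ng08} when $m$ is an integer. We need real $m$, and give a direct construction.

\begin{lemma}\label{lem:lattice}
Let $m$ be real, with $2\le m\le M$ and $m<E=MP$. Then $D_K^*(M,P)\le(m/E)^m$ for every $K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

Taking $m<M$ concentrates the power on part of the channel uses, as is customary for lattice schemes at low SNR \cite{pzek}. Define $\overline\Delta(M,P)=\Delta(M,P)$, except that for $M\ge2$ and $e<E<2e$,
\begin{equation}\label{eq:window}
\overline\Delta(M,P)=\begin{cases}
1/E,& e<E\le\frac{27}8,\\[2pt]
\frac{16}{27}-\frac{64}{729}E,&\frac{27}8\le E\le\frac92,\\[2pt]
4/E^2,&\frac92\le E<2e.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:upper}
For all $K$, $M$ and $P$,
\begin{equation}
D_K^*(M,P)\le\overline\Delta(M,P)\le1.052\,\Delta(M,P).
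\end{equation}
\end{proposition}
\begin{proof}
Retransmissions give $D_K^*\le1/E$, which covers $M=1$ and $E\le27/8$. Let $M\ge2$. In Lemma~\ref{lem:lattice}, take $m=M$ if $P\ge e$, take $m=E/e$ if $2e\le E\le Me$, and take $m=2$ if $9/2\le E\le2e$.

For $27/8\le E\le9/2$, split the coordinates into two groups. Retransmit one group at energy $27/8$, with error at most $8/27$. Code the other with $m=2$ at energy $9/2$, with error approaching $16/81$. Varying the proportions gives the line in \eqref{eq:window}.

In the window, $\Delta=e^{-E/e}$. The ratio $\overline\Delta\, e^{E/e}$ increases on the first piece of \eqref{eq:window} and decreases on the third. On the second piece it is largest at $E=27/4-e$, where it equals $\frac{64}{729}e^{27/(4e)}<1.052$.
\end{proof}

\subsection{Discussion on Propositions \ref{prop:lower} and \ref{prop:upper}}
By Remark~\ref{rem:subset}, $D_K^*$ is nondecreasing in $K$. Let $D_\infty^*$ be its limit. The two propositions give our main result.

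\begin{corollary}\label{cor:main}
For every fixed $M\ge1$ and $P>0$,
\begin{equation}
\Delta(M,P)\le D_\infty^*(M,P)\le1.052\,\Delta(M,P).
\end{equation}
If $M=1$, or $MP\le e$, or $MP\ge2e$, then
\begin{equation}
D_\infty^*(M,P)=\Delta(M,P).
\end{equation}
\end{corollary}

The infimum over $d$ is taken before $K$ grows. The result therefore covers models whose dimension is far larger than the number of devices. Table~\ref{tab:values} shows one point in each regime.

\begin{table}[t]
\caption{Limiting error of the sum for $M=8$, from the formulas.}
\label{tab:values}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$P$ & \textbf{Retransmissions} & \textbf{Optimum} & \textbf{Cut-set bound \eqref{eq:cutset}}\\
\hline
$1/4$ & $0.5$ & $0.5$ & $0.168$\\
\hline
$1$ & $0.125$ & $0.0527$ & $0.0039$\\
\hline
$4$ & $0.0313$ & $1.53\cdot10^{-5}$ & $2.56\cdot10^{-6}$\\
\hline
\end{tabular}
\end{table}

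\subsubsection{Optimality of retransmissions}
For a single device and $M\ge2$, coding beats retransmissions at every SNR, since $(1+P)^M>1+MP$. With many devices, a threshold appears.

\begin{corollary}\label{cor:threshold}
For each $M\ge2$ there is an $E_M\in[e,27/8]$ such that $D_\infty^*(M,P)=1/(MP)$ if and only if $MP\le E_M$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:thin}, $E\,D_\infty^*$ is nonincreasing in $E$. It is continuous, because splitting the coordinates between two codes shows that $D_\infty^*$ is convex in $E$. It equals $1$ for $E\le e$. It is below $1$ for $27/8<E\le9/2$, since the line in \eqref{eq:window} is the tangent to $1/E$ at $27/8$.
\end{proof}

\subsubsection{Power versus channel uses}
The error of retransmissions depends only on $MP$, and with many devices a target error $D$ costs them energy $1/D$. For $D\ge1/e$, Corollary~\ref{cor:main} shows that no code with fixed $M$ is cheaper.

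For $D\le e^{-2}$, the least energy over all fixed $M$ is exactly $e\log(1/D)$. Indeed, $\Delta\ge e^{-E/e}$ always holds, and this value is attained when $M\ge\log(1/D)$. The optimal code operates at SNR $e$, or $4.3$~dB, and uses $\log(1/D)$ channel uses per coordinate.

\section{Power Control with Unequal Gains}\label{sec:fading}
We now compare AirReComp with the best code when the gains are random. They are drawn once and remain fixed during the transmission. The code may depend on all of them.

\begin{proposition}\label{prop:fading}
Fix $M$. Let $g_1,g_2,\dots$ be positive IID gains with essential infimum $g_0\ge0$, and write $D^*=D^*(g_1,\dots,g_K)$. Almost surely, as $K\to\infty$:
\begin{enumerate}
\item If $g_0>0$, then $\Dre\to1/(Mg_0)$, and $D^*$ converges to a limit between $\Delta(M,g_0)$ and $\overline\Delta(M,g_0)$.
\item If $Mg_0\le e$, and in particular if $g_0=0$, then $D^*/\Dre\to1$.
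\item Under Rayleigh fading, where $g_k$ is exponential with mean $\bar g$,
\begin{equation}\label{eq:rayleigh}
D^*\sim\Dre\sim\sqrt{\frac{2K}{3M\bar g}}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fading}.
\end{proof}

\begin{remark}
By \eqref{eq:rayleigh}, moving from $M=1$ to $M=8$ divides the error by $\sqrt8\approx2.83$. This is close to the factor observed with $20$ devices in \cite{hff}. In the many-device limit, no error-correcting code improves this factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined how much coding can improve over-the-air aggregation of independent Gaussian updates, for many devices, fixed bandwidth and no feedback. With equal gains, there is no improvement up to energy $e$. From energy $2e$ on, a lattice code is optimal. Under static Rayleigh fading, AirReComp is asymptotically optimal. Two questions remain open.
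\begin{itemize}
\item \textbf{The window $e<MP<2e$, $M\ge2$.} Our bounds differ there by at most $5.2\%$, and the threshold $E_M$ is only located in $[e,27/8]$. Splitting the coordinates between energies $e$ and $2e$ gives errors with geometric mean $e^{-E/e}$. A better lower bound must therefore use more than the entropy of the error.
\item \textbf{Interaction across rounds.} The proofs use that the signals of different devices are independent given $\omega$. They do not cover codes that span several FL rounds and use the downlink as feedback.
\end{itemize}

\appendices

\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}
First note that for every $v>0$,
\begin{equation}\label{eq:rescale}
J(\bz)\le J(\sqrt v\,\bz)+\tfrac n2(\log v)_+ .
\end{equation}
For $v\le1$ this is data processing. For $v>1$, apply Lemma~\ref{lem:side} with $\bu=\sqrt{v-1}\,\bz'$ and $\bv=\bz+\bu$.

Put $\tilde\bx=\bx/\sqrt e$, and for $\theta>0$ define
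\begin{equation}\label{eq:i}
i(\theta)=I\big(\tilde\bx;\sqrt\theta\,\tilde\bx+\bz\big)\le\frac{\theta\,\EE\|\bx\|^2}{2e}.
\end{equation}
The inequality follows from the Gaussian capacity bound. For $v,r>0$, consider the noise
\begin{equation}
\bv_{v,r}=\sqrt v\,\big(\sqrt r\,\tilde\bx+\bz\big).
\end{equation}

\subsection{One Step}
Given $\theta>0$, let
\[
\bu=\frac{\sqrt{vr\theta}}{1+\theta}\big(\sqrt\theta\,\tilde\bx+\bz'\big).
\]
Given $\tilde\bx$, the vectors $\bv_{v,r}$ and $\bu$ are independent Gaussian observations of $\tilde\bx$ with SNRs $r$ and $\theta$. Together they are equivalent to one observation with SNR $r+\theta$. Hence
\begin{align}
I(\bv_{v,r};\bu)&=I(\tilde\bx;\bv_{v,r})+I(\tilde\bx;\bu)-I(\tilde\bx;\bv_{v,r},\bu)\nonumber\\
&=i(r)+i(\theta)-i(r+\theta).
\end{align}
In $\bv_{v,r}-\bu$, the coefficient of $\tilde\bx$ is $\sqrt{vr}/(1+\theta)$. The remaining part is independent Gaussian noise. So this difference has the distribution of $\bv_{v',r'}$, where
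\begin{equation}\label{eq:update}
v'=v+\frac{vr\theta}{(1+\theta)^2},\qquad r'=\frac{r}{(1+\theta)^2+r\theta}.
\end{equation}
Lemma~\ref{lem:side} gives
\begin{equation}\label{eq:step}
J(\bv_{v',r'})\le J(\bv_{v,r})+i(r)+i(\theta)-i(r+\theta).
\end{equation}
From \eqref{eq:update} we also obtain the identities
\begin{align}
v'(1+r')&=v(1+r)\,\frac{1+r+\theta}{(1+r)(1+\theta)},\label{eq:id1}\\
\frac1{1+r'}&=\frac1{1+r}+\frac r{1+r}+\frac\theta{1+\theta}-\frac{r+\theta}{1+r+\theta}.\label{eq:id2}
\end{align}

\subsection{Choice of the Steps}
Fix $\Theta>1$. We maintain a pair $(v,r)$ and a finite list of positive numbers $\theta_1,\theta_2,\dots$ with sum $\Theta$, such that
\begin{align}
J(\bv_{v,r})&\le J(\bx)+\sum_l i(\theta_l),\label{eq:inv1}\\
v(1+r)&=e\prod_l(1+\theta_l)^{-1},\label{eq:inv2}\\
\frac1{1+r}&=\sum_l\frac{\theta_l}{1+\theta_l}.\label{eq:inv3}
\end{align}

To start, apply Lemma~\ref{lem:side} with $\bv=\bx$ and
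\[
\bu=\frac{\sqrt{e\Theta}}{1+\Theta}\big(\sqrt\Theta\,\tilde\bx+\bz'\big).
\]
Then $I(\bx;\bu)=i(\Theta)$. The difference $\bx-\bu$ is distributed as $\bv_{v,r}$ with $v=e\Theta/(1+\Theta)^2$ and $r=1/\Theta$. Thus \eqref{eq:inv1}--\eqref{eq:inv3} hold for the list with the single entry $\Theta$.

Suppose they hold for some list, and let $\theta_{\max}$ be its largest entry. By \eqref{eq:inv3}, $1/(1+r)\ge\Theta/(1+\theta_{\max})$. Therefore
\begin{equation}\label{eq:gap}
\theta:=\theta_{\max}-r\ge(\Theta-1)(1+r)\ge\Theta-1>0.
\end{equation}
Make one step with this $\theta$. In the list, replace the entry $\theta_{\max}=r+\theta$ by the two entries $r$ and $\theta$. The sum of the list is unchanged. By \eqref{eq:step}, \eqref{eq:id1} and \eqref{eq:id2}, the relations \eqref{eq:inv1}--\eqref{eq:inv3} hold for $(v',r')$ and the new list.

The procedure can thus be repeated indefinitely. By \eqref{eq:update} and \eqref{eq:gap}, $r'\le r/\Theta^2$, so $r\to0$.

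\subsection{Passing to the Limit}
Since $\log(1+x)\ge x/(1+x)$, relations \eqref{eq:inv2} and \eqref{eq:inv3} give, at every stage,
\[
\log v\le1-\sum_l\log(1+\theta_l)\le1-\frac1{1+r}\le r.
\]
Lemma~\ref{lem:side} with $\bv=\bv_{v,r}$ and $\bu=\sqrt{vr}\,\tilde\bx$ gives $J(\sqrt v\,\bz)\le J(\bv_{v,r})+i(r)$. Combining this with \eqref{eq:rescale}, \eqref{eq:i} and \eqref{eq:inv1} yields
\[
J(\bz)\le J(\bx)+(\Theta+r)\frac{\EE\|\bx\|^2}{2e}+\frac{nr}2 .
\]
Let $r\to0$ and then $\Theta\to1$. We obtain
\begin{equation}\label{eq:dimfree}
J(\bz)\le J(\bx)+\frac{\EE\|\bx\|^2}{2e},
\end{equation}
which proves \eqref{eq:noise} for $P\le e$.

For $P>e$, let $v=P/e$ and apply \eqref{eq:dimfree} to $\bw/\sqrt v$ and $\bx/\sqrt v$. This gives $J(\sqrt v\,\bz)\le J(\bx)+n/2$. By \eqref{eq:rescale}, $J(\bz)\le J(\bx)+\frac n2\log P$. \qed

\section{Proofs of Lemmas \ref{lem:exp} and \ref{lem:thin}}\label{app:lower}

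\subsection{Proof of Lemma \ref{lem:exp}}
Take a code for $L$ devices with finite error $D$. All entropies and mutual informations in this proof are conditioned on $\omega$. Let $\delta=P/L$, and for $1\le j\le L$ put
\[
\ba_j=\sum_{k\le j}\bs_k,\qquad\bw_j=\sum_{k\le j}\bx_k,\qquad\by_j=\bw_j+\sqrt\delta\,\bz'.
\]
Let $H_j=h(\ba_j,\by_j)$. These entropies are finite, and $H_1=\frac d2\log(2\pi e)+\frac n2\log(2\pi e\delta)$. Given $\omega$, the signals are independent, so their variances add. The Gaussian maximum entropy bound and Jensen's inequality give
\begin{equation}\label{eq:growth}
H_L-H_1\le\frac d2\log L+\frac n2\log(1+L^2).
\end{equation}

Fix $j\ge2$. Given $\bs_j$, the pair $(\ba_j,\by_j)$ is a translate of $(\ba_{j-1},\by_{j-1})$. Hence $I(\bs_j;\ba_j,\by_j)=H_j-H_{j-1}$, and
\begin{align}
h(\ba_{j-1}\mid\by_j)&\ge h(\ba_{j-1}\mid\ba_j,\by_j)=h(\bs_j\mid\ba_j,\by_j)\nonumber\\
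&=\frac d2\log(2\pi e)-(H_j-H_{j-1}).\label{eq:hlow}
\end{align}

Next, write $\by_j=\bw_{j-1}+(\bx_j+\sqrt\delta\,\bz')$. Given $\omega$, the term in parentheses is independent of $(\ba_{j-1},\bw_{j-1})$. Apply Proposition~\ref{prop:noise} for each $\omega$, and average using the concavity of $\Gamma$. This yields
\begin{equation}\label{eq:hcomp}
h(\ba_{j-1}\mid\by_j)\le h(\ba_{j-1}\mid\bw_{j-1}+\bz)+\frac n2\Gamma(P+\delta).
\end{equation}
The first term on the right is controlled by the error of the code:
\begin{align}
h(\ba_{j-1}\mid\bw_{j-1}+\bz)&=h(\bs\mid\by,\bs_j,\dots,\bs_L)\nonumber\\
&\le h(\bs-\hat\bs)\le\frac d2\log(2\pi eD).\label{eq:hup}
\end{align}
Together, \eqref{eq:hlow}--\eqref{eq:hup} give
\[
\log\frac1D\le M\Gamma(P+\delta)+\frac2d(H_j-H_{j-1}).
\]

Average over $j=2,\dots,L$ and use \eqref{eq:growth}. Since $\Gamma$ is concave and $P\Gamma'(P)\le1$, we have $\Gamma(P+\delta)\le\Gamma(P)+1/L$. Therefore
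\[
\log\frac1D\le M\Gamma(P)+\frac ML+\frac{\log L+M\log(1+L^2)}{L-1}.
\]
The last two terms sum to at most $\varepsilon_L$, because $1\le\log(L+1)$ and $1+L^2\le(L+1)^2$. \qed

\subsection{Proof of Lemma \ref{lem:thin}}
Take a code for $K$ devices with finite error $D$, and let $\bxi=\bs-\hat\bs$. Adding $\EE[\bxi\mid\omega]$ to the estimate does not increase $D$, so assume $\EE[\bxi\mid\omega]=\mathbf0$. Write the channel noise as $\bz=\sqrt\tau\,\bz'+\sqrt{1-\tau}\,\bz''$. For a set $A$ of $L$ devices, define
\[
\bxi_A=\EE\big[\bxi\mid(\bs_k)_{k\in A},\bz',\omega\big].
\]

Fix $\omega$, and expand $\bxi$ in the orthonormal product Hermite basis in the coordinates of $(\bs_1,\dots,\bs_K,\bz)$. The constant term is zero. Consider a basis element that involves the set $B$ of devices and has total degree $j$ in $\bz$. The conditional expectation removes it unless $B\subseteq A$. If $B\subseteq A$, it becomes $\tau^{j/2}$ times the same polynomial with $\bz'$ in place of $\bz$. The surviving terms remain orthogonal.

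For a uniformly random $A$, each squared coefficient is thus multiplied on average by $\tau^j\Pr(B\subseteq A)$. This factor is at most $\tau$ if $j\ge1$. If $j=0$, then $B$ is nonempty, and the factor is at most $L/K\le\tau$. After averaging over $\omega$, we find a fixed set $A$ with
\[
\EE\|\bxi_A\|^2\le\tau dD.
\]

Now let the devices in $A$ send $\bx_k/\sqrt\tau$ over a channel with noise $\bz'$. They satisfy the power constraint $P/\tau$. On receiving $\by'$, the server outputs
\[
\EE\Big[\psi\Big(\sqrt\tau\,\by'+\sum_{k\notin A}\bx_k+\sqrt{1-\tau}\,\bz'',\omega\Big)\,\Big|\,\by',\omega\Big].
\]
The updates outside $A$ have mean zero, so the error of this estimate of $\sum_{k\in A}\bs_k$ is exactly $\bxi_A$. \qed

\section{Proof of Lemma \ref{lem:lattice}}\label{app:lattice}
We use Siegel's mean value theorem \cite{siegel}. For $N\ge2$ and $V>0$, there is a random lattice $\Lambda\subset\RR^N$ of covolume $V$ such that, for all measurable $f\ge0$,
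\begin{equation}\label{eq:siegel}
\EE\sum_{\boldsymbol\lambda\in\Lambda\setminus\{\mathbf0\}}f(\boldsymbol\lambda)=\frac1V\int_{\RR^N}f .
\end{equation}
We need a standard consequence. Given $\Lambda$, let $\bu$ be uniform modulo $\Lambda$. Let $C$ count the points of $\Lambda+\bu$ in a set $\mathcal A$ of finite positive volume $|\mathcal A|$. Then $\EE C=|\mathcal A|/V$, and
\[
\EE\,C(C-1)=\frac1V\,\EE\sum_{\boldsymbol\lambda\ne\mathbf0}|\mathcal A\cap(\mathcal A-\boldsymbol\lambda)|=\frac{|\mathcal A|^2}{V^2}.
\]
So the variance of $C$ equals its mean, and Chebyshev's inequality gives
\begin{equation}\label{eq:cover}
\Pr(C=0)\le V/|\mathcal A|.
\end{equation}

\subsection{The Code}
Let $Q=E/m>1$, and fix $D$ with $Q^{-m}<D<Q^{-1}$. Choose $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
DQ^m>(1+2\epsilon)^{m-1}.
\end{equation}
Put $b=\sqrt{1/Q-D}$ and $N=\lfloor(m-1)d\rfloor\ge d$. Let $\Pi:\RR^N\to\RR^d$ keep the first $d$ coordinates. Let $V$ be the volume of a ball of radius $\sqrt{N(1+2\epsilon)}$ in $\RR^N$. The common randomness consists of $\Lambda$ and of dithers $\bu_1,\dots,\bu_K$, each uniform modulo $\Lambda$.

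Device $k$ considers the quadratic function
\[
q_k(\bv)=\|\bs_k-b\Pi\bv\|^2/D+\|\bv\|^2,\qquad\bv\in\RR^N.
\]
Its minimum is $\|\bs_k\|^2/(D+b^2)=Q\|\bs_k\|^2$. Its quadratic part has eigenvalue $1/(QD)$ in $d$ directions and eigenvalue $1$ in the others. The ellipsoid
\[
\mathcal A_k=\{\bv:q_k(\bv)\le Q\|\bs_k\|^2+QN\}
\]
therefore satisfies
\begin{equation}\label{eq:volume}
\frac{|\mathcal A_k|}V=\Big(\frac Q{1+2\epsilon}\Big)^{N/2}(QD)^{d/2}.
\end{equation}
This ratio does not depend on $\bs_k$, and by \eqref{eq:eps} it tends to infinity with $d$.

The device picks a point $\bv_k\in(\Lambda+\bu_k)\cap\mathcal A_k$ and sends
\[
\bx_k=\Big(\frac{\bs_k-b\Pi\bv_k}{\sqrt D},\ \bv_k\Big),
\]
padded with zeros to length $n\ge d+N$. If no such point exists, it sends zero. In both cases $\|\bx_k\|^2\le Q\|\bs_k\|^2+QN$. Hence $\EE\|\bx_k\|^2\le Qmd=nP$.

Let $\by^{(1)}\in\RR^d$ and $\by^{(2)}\in\RR^N$ be the two received blocks, with noises $\bz^{(1)}$ and $\bz^{(2)}$. The server finds the point $\hat\bv$ of $\Lambda+\sum_k\bu_k$ nearest to $\by^{(2)}$. It outputs the projection of
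\begin{equation}\label{eq:estimate}
\sqrt D\,\by^{(1)}+b\Pi\hat\bv
\end{equation}
onto the centered ball of radius $\sqrt{2Kd}$.

\subsection{The Error}
Let $\mathcal F$ be the event that at least one of the following occurs:
\begin{enumerate}
\item some device finds no point $\bv_k$;
\item $\|\bz^{(2)}\|^2>N(1+\epsilon)$ or $\|\bs\|^2>2Kd$;
\item a nonzero point of $\Lambda$ lies within distance $\sqrt{N(1+\epsilon)}$ of $\bz^{(2)}$.
\end{enumerate}
Keep $K$ fixed and let $d\to\infty$. The first event has vanishing probability by \eqref{eq:cover} and \eqref{eq:volume}, and the second by the law of large numbers. By \eqref{eq:siegel}, the third has probability at most $((1+\epsilon)/(1+2\epsilon))^{N/2}$. So $\Pr(\mathcal F)\to0$.

Outside $\mathcal F$, we have $\hat\bv=\sum_k\bv_k$, and \eqref{eq:estimate} equals $\bs+\sqrt D\,\bz^{(1)}$. The projection does not increase the error, because $\bs$ lies in the ball. On $\mathcal F$, the squared error is at most $2\|\bs\|^2+4Kd$. By the Cauchy--Schwarz inequality, this event contributes $O(Kd\sqrt{\Pr(\mathcal F)})$ to the expectation.

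The error per coordinate is thus at most $D+o(1)$. Letting $D\to Q^{-m}$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:fading}}\label{app:fading}

\subsection{Gains Bounded Away from Zero}
Let $g_0>0$. All devices can use a code designed for gain $g_0$, so $D^*\le\overline\Delta(M,g_0)$. For every $\epsilon>0$, the number of devices with $g_k\le g_0+\epsilon$ tends to infinity almost surely. Remark~\ref{rem:subset} and Proposition~\ref{prop:lower} then show that the monotone limit of $D^*$ is at least $\Delta(M,g_0+\epsilon)$. Now let $\epsilon\to0$.

In \eqref{eq:R}, the choice $w=(Mg_0)^{-1/2}$ gives $\Dre\le1/(Mg_0)$. For any fixed smaller $w$, the sum in \eqref{eq:R} diverges as $K\to\infty$. This sum is nonincreasing in $w$, so the minimizer tends to $(Mg_0)^{-1/2}$, and $\Dre\to1/(Mg_0)$. This proves part 1, and part 2 when $g_0>0$.

\subsection{Gains Reaching Zero}
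We first show that for any gains,
\begin{equation}\label{eq:weak}
D^*\ge R(\tilde E_1,\dots,\tilde E_K),\qquad\tilde E_k=(1+g_k)^M-1.
\end{equation}
Take a code with finite error $D$ and error vector $\bxi=\bs-\hat\bs$. Define
\[
\alpha_k=\tfrac1d\EE[\bxi^T\bs_k],\quad\br=\bxi-\sum_k\alpha_k\bs_k,\quad w^2=\tfrac1d\EE\|\br\|^2 .
\]
Then $\EE[\br^T\bs_k]=0$ for every $k$, and $D=w^2+\sum_k\alpha_k^2$.

An observer who knows $\by$, $\omega$ and all updates except $\bs_k$ can compute $(1-\alpha_k)\bs_k-\br$. If $\alpha_k\ne1$, scaling this vector estimates $\bs_k$ with error $w^2/(w^2+(1-\alpha_k)^2)$ per coordinate. The observer has at most $\frac n2\log(1+g_k)$ nats about $\bs_k$. By the Gaussian rate-distortion bound, the error is at least $(1+g_k)^{-M}$. Hence $(1-\alpha_k)^2\le w^2\tilde E_k$, which also holds when $\alpha_k=1$. It follows that $\alpha_k^2\ge(1-w\tilde E_k^{1/2})_+^2$, which proves \eqref{eq:weak}.

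Now let $g_0=0$. Fix $\gamma>0$, and put
\[
c=\frac{(1+\gamma)^M-1}{M\gamma}\ge1,\qquad w_0=(M\gamma)^{-1/2}.
\]
Let $F(w)=w^2+\sum_k(1-w\tilde E_k^{1/2})_+^2$ be the objective in \eqref{eq:weak}.

Suppose $w\ge w_0$. If $g_k\le\gamma$, then $\tilde E_k\le cMg_k$ by convexity. If $g_k>\gamma$, then $w\sqrt{cMg_k}\ge1$. Therefore
\[
F(w)\ge w^2+\sum_k\big(1-w\sqrt{cMg_k}\big)_+^2\ge\Dre/c .
\]

Suppose $w<w_0$. Then $F(w)\ge\sum_k(1-w_0\tilde E_k^{1/2})_+^2$. This sum grows linearly in $K$, because $g_0=0$. In contrast, for every fixed $u>0$,
\[
\limsup_{K\to\infty}\Dre/K\le\EE\big(1-u\sqrt{Mg_1}\big)_+^2 .
\]
The right side tends to zero as $u\to\infty$, since $g_1>0$. So $\Dre=o(K)$.

It follows that $D^*\ge\Dre/c$ for all large $K$. As $\gamma\to0$ we have $c\to1$. Since $D^*\le\Dre$, this proves part 2.

\subsection{Rayleigh Fading}
Put $w=uK^{1/4}$ in \eqref{eq:R}, with $u>0$. The sum over the devices has mean
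\[
\frac K{M\bar gw^2}\int_0^1(1-\sqrt x)^2e^{-x/(M\bar gw^2)}\,dx\sim\frac{\sqrt K}{6M\bar gu^2}.
\]
Its terms are independent and lie in $[0,1]$. By the Chernoff bound, any fixed relative deviation has probability $\exp(-\Omega(\sqrt K))$. By the Borel--Cantelli lemma, the objective in \eqref{eq:R} divided by $\sqrt K$ converges almost surely to
\[
u^2+\frac1{6M\bar gu^2}
\]
at every rational $u>0$. The objectives are convex in $u$, and the limit has a unique minimizer in $(0,\infty)$. So the minima converge as well, and $\Dre/\sqrt K\to\sqrt{2/(3M\bar g)}$. Together with part 2, this gives \eqref{eq:rayleigh}. \qed

\end{document}
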